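\documentclass[12pt, letterpaper]{article}
\usepackage[utf8]{inputenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\title{The Mean Squared Error Price of Normality in Gaussian Regression with Weak Instruments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ridge IV is asymptotically normal with weak instruments under one penalty, and efficient with strong instruments under another. We determine how well any single estimator can do both, in the Gaussian model with one endogenous regressor, a fixed number of instruments, known reduced-form covariance and an unrestricted first stage. Among estimators within $\eps$ of some normal law at every parameter value, the smallest worst-case ratio of mean squared error to the conventional variance $V$ has order $\log(1/\eps)/(\log\log(1/\eps))^2$ as $\eps\to0$. For fixed $\eta\in(0,1]$, the smallest concentration parameter beyond which such an estimator can be within $\eps$ of $\N(\beta,(1+\eta)V)$ has order $\log(1/\eps)(\log\log(1/\eps))^2$. One randomized estimator attains both orders.
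\end{abstract}

\section{Introduction}

Instrumental variable (IV) estimates are usually read as draws from a normal distribution. With weak instruments, this reading fails for two-stage least squares (2SLS). \citet{rajkumar} proposes to repair it by adding a penalty $\lambda_n$ to the denominator. The resulting ridge IV estimator has a normal limit under weak instruments if $\lambda_n$ has order $n$. It is efficient under strong instruments if $\lambda_n=o(\sqrt n)$. No penalty sequence meets both conditions. This paper asks how much of the conflict belongs to ridge IV and how much is unavoidable.

We answer in the Gaussian model with known reduced-form covariance, a fixed number of instruments and an unrestricted first stage. Call an estimator $\eps$-normal if, at every parameter value, it is within Kolmogorov distance $\eps$ of some normal law. The mean and variance of that law may depend on the parameters in any way. Let $\ell=\log(1/\eps)$, and let $V$ be the conventional asymptotic variance of 2SLS. For small $\eps$, we prove that
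\begin{equation}\label{main}
\inf_{T\ \eps\text{-normal}}\ \sup_{\text{parameters}}\ \frac{E(T-\beta)^2}{V}\ \asymp\ \frac{\ell}{(\log \ell)^2}.
\end{equation}
Without the normality requirement the left side is bounded, so normality has a price. That price is far below what ridge IV pays. With $\lambda_n$ of order $n$, ridge IV has a worst-case normal approximation error of at least order $n^{-1/2}$, and its squared asymptotic bias can be of order $nV$. At the accuracy $\eps=n^{-1/2}$, the factor $n$ can be reduced to $\log n/(\log\log n)^2$, and no further.

We also ask how strong the instruments must be for the normal law to have the right center and nearly the right variance. For fixed $\eta\in(0,1]$, an $\eps$-normal estimator can be within $\eps$ of $\N(\beta,(1+\eta)V)$ once the concentration parameter exceeds a multiple of $\ell(\log\ell)^2$. This order is optimal. The multiple grows as $\eta^{-3}$, and the exponent 3 is optimal when $\eps=\eta^3$.

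Section \ref{sec-lit} reviews related work, and Section \ref{sec-model} sets up the model. Section \ref{sec-limits} shows that, with one instrument, every normal weak-instrument limit has the form found for ridge IV. Section \ref{sec-lower} proves the lower bounds. Section \ref{sec-build} gives a general method for making an estimator nearly normal, and Section \ref{sec-results} uses it to attain the bounds. Section \ref{sec-disc} discusses what remains open.

\section{Literature}\label{sec-lit}

\citet{staiger} derive the nonnormal limit of 2SLS under weak instruments. Edgeworth expansions give the standard estimators a normal approximation error that is generally of order $1/\mu$, where $\mu^2$ is the concentration parameter \citep{rothenberg}. These estimators therefore need $\mu^2$ of order $\eps^{-2}$ to reach accuracy $\eps$. \citet{fuller} stabilizes the denominator to obtain finite moments. \citet{am} show that 2SLS is inadmissible under squared error loss with three or more instruments.

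\subsection{Impossibility results}

\citet{dufour} shows that valid confidence sets must sometimes be unbounded. \citet{hirano} rule out unbiased, quantile-unbiased and equivariant estimators, and \citet{kaji} rules out consistent and equivariant estimators in general weakly identified models. A known first-stage sign restores unbiasedness \citep{aa}. These results concern the position of an estimator relative to the true coefficient. They leave room for a normal law with the wrong center, as ridge IV demonstrates. Our lower bounds cover that case.

Our use of entire functions follows the proof of Cram\'er's decomposition theorem and its stability version by \citet{sapogov}. Theorem \ref{thm-rigid} is related to the result of \citet{ghosh} on one-to-one transformations that preserve normality.

\subsection{Simulating one distribution from another}

The closest precedent for our construction is \citet{lou}. For analytic $f$ and suitably bounded scalar $\theta$, they turn a draw from $\N(\theta,1)$ into an $\eps$-approximate draw from $\N(f(\theta/\tau),1)$, with $\tau$ polylogarithmic in $1/\eps$. We need an unbounded vector parameter, a variance that depends on it and can be close to the Cram\'er--Rao bound, and the correct power of the logarithm. Theorem \ref{thm-build} provides these by a different method.

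That method is a Bernoulli factory \citep{keane}. Simulating a power series with exponentially decaying running time is an idea of \citet{nacu}. We also use unbiased sequential estimation by conditioning \citep{blackwell} and rejection by Poisson thinning \citep{beskos}. We prove the versions we need.

\section{Model}\label{sec-model}

There is one endogenous regressor and there are $k\ge1$ instruments:
\[
Y_i=\beta D_i+\xi_i,\qquad D_i=Z_i'\pi_1+\nu_i,\qquad i=1,\dots,n.
\]

\begin{assumption}\label{ass}
The $n\times k$ matrix $Z$ is fixed and has rank $k<n$. The reduced-form errors $(\nu_i,\xi_i+\beta\nu_i)$ are iid centered normal with known nonsingular covariance. The parameters $\beta\in\R$ and $\pi_1\in\R^k$ are unrestricted.
\end{assumption}

Assumption \ref{ass} is in force throughout. Subtracting a multiple of $D$ from $Y$ and rescaling, we may take the covariance to be the identity. This changes $\beta$ by a known affine map, which affects none of the criteria below. A sufficient statistic is
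\[
S=(S_1,S_2)=\big((Z'Z)^{-1/2}Z'D,\ (Z'Z)^{-1/2}Z'Y\big)\sim\N(\theta,I_{2k}),
\]
where $\theta=(\pi,\beta\pi)$ and $\pi=(Z'Z)^{1/2}\pi_1$. Holding $\pi$ fixed as $n$ grows gives Staiger--Stock asymptotics. The concentration parameter and the conventional variance are
\[
\mu^2=|\pi|^2,\qquad V=\frac{1+\beta^2}{\mu^2}.
\]

An \emph{estimator} is a function of $S$ and an independent uniform variable. By sufficiency, this covers the distributions of all statistics of the sample. Conversely, the reduced-form residuals can supply the uniform variable.

\subsection{Criteria}

Distances between laws are Kolmogorov distances unless stated otherwise. Let $T$ be an estimator.
\begin{enumerate}
\item $T$ is \emph{$\eps$-normal} if, for every $(\beta,\pi)$, including $\pi=0$, its law is within $\eps$ of $\N(m,v)$ for some $m\in\R$ and $v>0$.
\item $T$ is \emph{$(\eps,\eta)$-calibrated beyond $\mu_0>0$} if its law is within $\eps$ of $\N(\beta,(1+\eta)V)$ whenever $\mu\ge\mu_0$.
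\item The \emph{relative risk} of $T$ is $R(T)=\sup_{\beta,\,\pi\ne0}E(T-\beta)^2/V$.
\end{enumerate}
We write $\ell=\log(1/\eps)$, and $c,C$ for positive constants that may change between appearances. For complex vectors, $z\cdot w=\sum_j z_jw_j$.

Bounded relative risk alone is easy to obtain. Take $T=S_1\cdot S_2/(1+|S_1|^2)$ and put $\zeta=|S-\theta|$. The Cauchy--Schwarz inequality gives
\[
(T-\beta)^2\le\frac{|S_2-\beta S_1|^2+\beta^2}{1+|S_1|^2}\le\frac{(1+\beta^2)(1+\zeta^2)}{1+|S_1|^2}
\]
and $\mu^2\le(1+|S_1|^2)(1+\zeta^2)$. Hence $R(T)\le E(1+\zeta^2)^2<\infty$.

\section{Normal limits under weak instruments}\label{sec-limits}

Theorem 5.2 of \citet{rajkumar} gives $\sqrt n$ times ridge IV a normal limit. In our parametrization, its mean is linear in $\theta$ and its variance is constant. We first show that nothing more general can occur.

The basic tool is the formula $E_\theta g(T)=E_0[g(T)e^{\theta\cdot S-\theta\cdot\theta/2}]$. For $|g|\le1$, it extends $E_\theta g(T)$ to an entire function of $\theta$ satisfying
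\begin{equation}\label{entire}
|E_zg(T)|\le e^{|\im z|^2/2}.
\end{equation}

\begin{theorem}[Form of a normal limit]\label{thm-rigid}
Let $k=1$. Suppose estimators $T_n$ satisfy $T_n\stackrel{d}{\to}\N(m(\theta),v(\theta))$ for every $\theta$ in a nonempty open set $O\subset\R^2$. Then $v$ is constant and $m$ is affine on $O$.
\end{theorem}

\begin{proof}
By \eqref{entire} and Montel's theorem, for each real $t$ there is an entire function $\psi_t$ that obeys the bound in \eqref{entire} and equals $e^{itm-t^2v/2}$ on $O$. Identities between these functions extend from $O$ to $\mathbb C^2$.

Put $A_t=\psi_t\psi_{-t}$. Then $A_1^j=A_{\sqrt j}$ for every integer $j\ge1$, so $|A_1(z)|\le e^{|\im z|^2/j}$. Let $j\to\infty$. By Liouville's theorem $A_1$ is constant, and so is $v$.

In particular $\psi_1$ has no zeros, so $\psi_1=e^P$ with $\re P(z)\le|\im z|^2/2$. By the Borel--Carath\'eodory inequality, $P$ is a polynomial of degree at most two. Its real part is constant on $\R^2$, so $P(z)=P(0)+ib\cdot z+iz\cdot Qz$ with $b$ real and $Q$ real symmetric. The function $\re P(x+iy)=\re P(0)-b\cdot y-2x\cdot Qy$ is bounded above in $x$, which forces $Q=0$.

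Finally, $\psi_{1/j}(z)e^{-ib\cdot z/j}$ has a constant $j$th power and is therefore constant. Thus $e^{i(m(\theta)-b\cdot\theta)/j}$ is constant on $O$ for every $j$, and so is $m(\theta)-b\cdot\theta$.
\end{proof}

Neither $\beta$ nor $V$ has this form, so we turn to approximate normality. Consider ridge IV itself. With $k=1$ and $Z'Z=n$, it is $T=S_2/(S_1+\lambda)$, where $\lambda=\lambda_n/\sqrt n$. At $(\beta,\pi)=(0,-\lambda)$ it is exactly Cauchy. Even at $(\beta,\pi)=(1,\lambda)$, where the penalty has the correct sign,
\[
P(T\le t)=\Phi\left(\frac{\lambda(2t-1)}{\sqrt{1+t^2}}\right)+O(e^{-2\lambda^2})\qquad(\lambda\to\infty).
\]
The argument of $\Phi$ has nonzero curvature at $t=1/2$. The quartiles are therefore asymmetric about the median by a relative amount of order $1/\lambda$, which is also the order of the distance to the nearest normal law. Meanwhile, at $\beta=1$ and fixed $\lambda$, we have $(T-\beta)/\sqrt V\stackrel{d}{\to}\N(-\lambda/\sqrt2,1)$ as $\pi\to\infty$. So even with a known sign, accuracy $\eps$ costs ridge IV a factor of order $\eps^{-2}$.

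\section{The price of normality}\label{sec-lower}

All constants in this section are absolute. We need one standard fact from complex analysis.

\begin{lemma}[Two-constants bound]\label{lem-two}
Let $f$ be holomorphic on $|z|\le r$, with $|f|\le H$ there and $|f|\le\delta$ on $[-r,r]$, where $0<\delta\le H$. Then $|f(z)|\le\delta(H/\delta)^{3|z|/(2r)}$. In particular, $|f|\le\sqrt{\delta H}$ on $|z|\le r/3$.
\end{lemma}

\begin{proof}
On the upper half-disc, $\omega(z)=\arg\frac{r+z}{r-z}$ is harmonic. It vanishes on the diameter, exceeds $3/2$ on the arc, and is at most $2\arctan(|z|/r)\le2|z|/r$. The maximum principle gives $\log|f|\le\log\delta+\frac23\omega\log(H/\delta)$. The lower half-disc is symmetric.
\end{proof}

The next lemma is a quantitative form of Theorem \ref{thm-rigid}. Over distances of order $\sqrt\ell$, the approximating variance changes by a bounded factor, and the approximating mean is nearly holomorphic. The point is that the holomorphic extension has size polynomial in $\ell$, whereas \eqref{entire} alone allows size $e^{c\ell}$.

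\begin{lemma}[Approximate normality forces slow variation]\label{lem-slow}
Let $e$ be a unit vector and $\eps$ be sufficiently small. Suppose that for every real $h$, the law of $T$ under $\theta=he$ is within $\eps$ of $\N(m(h),v(h))$, with $v(h)>0$. There is an absolute $c_0>0$ such that, with $r=c_0\sqrt\ell$, the following hold for every real $a$.
\begin{enumerate}
\item[(i)] If $|h-a|\le r$, then $1/2\le v(h)/v(a)\le2$.
\item[(ii)] There is a holomorphic function $M$ on $|z-a|\le r$ such that, for all complex $z$ and real $h$ in this disc,
\[
|M(z)-m(a)|\le C\ell\sqrt{v(a)},\qquad |M(h)-m(h)|\le C\ell\eps\sqrt{v(a)}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Translating $S$ and standardizing $T$, assume $a=0$, $m(0)=0$ and $v(0)=1$. Put $r_0=\sqrt\ell/4$. The likelihood ratio $dP_0/dP_h$ has second moment $e^{h^2}$, so
\[
1/4\le P_0(|T|\le1)^2\le e^{h^2}P_h(|T|\le1).
\]
For $|h|\le r_0$ it follows that
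\begin{equation}\label{mass}
\N(m(h),v(h))\big([-1,1]\big)\ge e^{-\ell/16}/8,
\end{equation}
and hence $\sqrt{v(h)}\le8e^{\ell/16}$.

Let $\psi_t(z)=E_{ze}e^{itT}$ and $A_t=\psi_t\psi_{-t}$. Both the law of $T$ and its approximation put mass $O(\eps)$ outside $m(h)\pm\sqrt{2\ell v(h)}$. Integration by parts on that interval gives
\begin{equation}\label{cf}
\big|\psi_t(h)-e^{itm(h)-t^2v(h)/2}\big|\le C\eps\big(1+|t|\sqrt{\ell v(h)}\big).
\end{equation}
The expressions $A_t^2-A_{\sqrt2t}$ and $\psi_t^2A_t-\psi_{2t}$ vanish for normal characteristic functions. For $|t|\le\ell$, they are therefore at most $C\ell^{3/2}e^{-15\ell/16}$ in modulus on $[-r_0,r_0]$. By \eqref{entire} they are at most $2e^{\ell/8}$ on $|z|\le r_0$. Lemma \ref{lem-two} yields
\begin{equation}\label{double}
|A_t|^2\le|A_{\sqrt2t}|+1,\qquad|\psi_t|^2|A_t|\le|\psi_{2t}|+1
\end{equation}
for $|z|\le r_0/3$ and $|t|\le\ell$.

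Choose the integer $J$ with $\ell\le2^J<2\ell$, and put $B_t=\max(1,|A_t(z)|)$. The first inequality in \eqref{double} gives $(B_t/2)^2\le B_{\sqrt2t}/2$. For $|t|\le1$, iterate it $J$ times and apply \eqref{entire}. This gives $(B_t/2)^{2^J}\le e^{\ell/16}$, so $|A_t|\le3$ on $|z|\le r_0/3$.

By the Schwarz lemma, $|A_t(z)-A_t(0)|\le1/10$ for $|z|\le r_1=r_0/120$ and $|t|\le1$. With \eqref{cf}, this shows that $|A_t|\ge1/4$ there. It also shows that $|e^{-v(h)}-e^{-1}|\le0.11$ for $|h|\le r_1$, which proves (i). Now \eqref{mass} gives $|m(h)|\le C\sqrt\ell$ for these $h$.

Next put $B'_t=\max(1,|\psi_t(z)|)$ for $|z|\le r_1$. The second inequality in \eqref{double} gives $(B'_t/8)^2\le B'_{2t}/8$ for $|t|\le1$. Starting at $\pm t$ with $t=2^{-J}$, the same iteration gives $|\psi_{\pm t}|\le9$. By the Schwarz lemma, $|\psi_{\pm t}-1|\le1/2$ on $|z|\le r=r_1/40$. Using principal logarithms, define
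\[
M=\frac{\log\psi_t-\log\psi_{-t}}{2it}.
\]
Then $|M|\le C\ell$. On the real diameter $|tm(h)|\le C/\sqrt\ell$, so \eqref{cf} gives $\log\psi_{\pm t}=\pm itm-t^2v/2+O(\eps)$. This proves (ii).
\end{proof}

At $\pi=0$, the law of an estimator does not depend on $\beta$. Lemma \ref{lem-slow} limits how quickly its center can then move toward $\beta$ as the instruments strengthen.

\begin{theorem}[Lower bound on mean squared error]\label{thm-risk}
For all sufficiently small $\eps$, every $\eps$-normal estimator satisfies $R(T)\ge c\,\ell/(\log\ell)^2$.
\end{theorem}

\begin{proof}
Let $m(0)$ be the mean of a normal approximation at $\theta=0$. Choose $\beta\in\{-1,1\}$ with $|m(0)-\beta|\ge1$. Let $e=(e_1,\beta e_1)/\sqrt2$, where $e_1$ is a unit vector in $\R^k$. Along $\theta=he$ the coefficient is $\beta$, while $\mu^2=h^2/2$ and $V=4/h^2$.

Put $R=\max(1,R(T))$. We may assume $R\le\ell$. By Chebyshev's inequality, the interval $\beta\pm8\sqrt R/|h|$ contains $T$ with probability at least $15/16$. The approximating normal law gives it mass above $0.9$, so
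\[
|m(h)-\beta|\le8\sqrt R/|h|,\qquad\sqrt{v(h)}\le8\sqrt R/|h|.
\]
Taking $h=r$ and using Lemma \ref{lem-slow}(i), we get $v(0)\le C$. Take $M$ from part (ii) with $a=0$, and set
\[
G(z)=z\,\frac{M(z)-\beta}{m(0)-\beta}.
\]
Then $|G|\le C\ell^{3/2}$ on $|z|\le r$, $|G|\le9\sqrt R$ on $[-r,r]$, and $|G'(0)|\ge1/2$. On the circle $|z|=r/\log\ell$, Lemma \ref{lem-two} gives
\[
|G|\le9\sqrt R\,(C\ell^{3/2})^{3/(2\log\ell)}\le C\sqrt R.
\]
Cauchy's estimate yields $1/2\le C\sqrt R\,(\log\ell)/r$, which is the claim.
\end{proof}

How strong must the instruments be before the bias is negligible at accuracy $\eps$?

\begin{theorem}[Lower bound on instrument strength]\label{thm-strength}
Let $\eps$ be sufficiently small and $0\le\eta\le1$. If $T$ is $\eps$-normal and $(\eps,\eta)$-calibrated beyond $\mu_0$, then $\mu_0^2\ge c\,\ell(\log\ell)^2$.
\end{theorem}

\begin{proof}
Use the line from the preceding proof, so that $|m(0)-\beta|\ge1$. Let $J=\lfloor\log\ell/(2\log5)\rfloor$ and $h_j=(J-j)r/10$. Suppose that $\sqrt2\mu_0\le h_0$. For $h\ge h_0$ we may then take $m(h)=\beta$ and $v(h)=(1+\eta)V$. Define
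\[
\Delta_j=\eps+\sup_{h\ge h_j}\frac{|m(h)-\beta|}{\sqrt{v(h)}},
\]
so that $\Delta_0=\eps$.

Suppose $\Delta_j\le1$. Apply Lemma \ref{lem-slow} at $a=h_j+r/10$, and put $f=(M-\beta)/\sqrt{v(a)}$. Then $|f|\le C\ell$ on $|z-a|\le r$, and $|f|\le C\ell\Delta_j$ on the real segment $|h-a|\le r/10$. By Lemma \ref{lem-two}, $|f|\le C\ell\Delta_j^{1/2}$ on $|z-a|\le r/30$.

Since $\log5/\log30>2/5$, Hadamard's three-circles theorem gives $|f|\le C\ell\Delta_j^{1/5}$ on $|z-a|\le r/5$. This disc contains $[h_{j+1},h_j]$, so Lemma \ref{lem-slow} gives $\Delta_{j+1}\le C\ell\Delta_j^{1/5}$. By induction, for $j\le J$,
\[
\Delta_j\le(C\ell)^{5/4}\eps^{5^{-j}}\le(C\ell)^{5/4}e^{-\sqrt\ell}\le1.
\]
Also $v(0)\le2^Jv(h_0)\le\ell$. Hence $|m(0)-\beta|\le\sqrt\ell\,\Delta_J<1$, a contradiction. So $\sqrt2\mu_0>Jr/10$.
\end{proof}

The last bound concerns the excess variance $\eta$. Removing the skewness of an efficient estimator requires a correction with third moment of order $1/\mu$. We show that such a correction cannot have very small variance.

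\begin{theorem}[Lower bound for small excess variance]\label{thm-excess}
Let $\eps>0$ and $\eta\ge0$ be sufficiently small. If $T$ is $(\eps,\eta)$-calibrated beyond $\mu_0$, then $\mu_0^2\ge1/(4\max(\eta^3,\eps))$.
\end{theorem}

\begin{proof}
Put $\kappa=\max(\eta^3,\eps)^{1/2}$. Increasing $\eps$, assume $\eps=\kappa^2$. Suppose $\mu_0<1/(2\kappa)$, and consider the unit-speed line
\[
\theta(h)=\big((\kappa^{-1}-h)e_1,\ (\kappa^{-1}+h)e_1\big)/\sqrt2.
\]
For $|h|\le1$ we have $\mu\ge\mu_0$. So $(T-1)/(2\kappa)$ is within $\eps$ of the normal law with mean and variance
\[
m(h)=\frac{h}{1-\kappa h},\qquad v(h)=(1+\eta)\frac{1+\kappa^2h^2}{(1-\kappa h)^4}.
\]

Let $U$ be $(T-1)/(2\kappa)$ clipped to $[-\ell,\ell]$. For $j\le4$, consider the difference between $E_hU^j$ and the $j$th moment of $\N(m(h),v(h))$. It is at most $C\ell^4\eps$ in modulus on $[-1,1]$. It extends holomorphically to the unit disc, where it is bounded by $C\ell^4$. Apply Lemma \ref{lem-two} on $|z|\le1/6$ and then Cauchy's estimates. Its derivatives at zero of orders $0$ to $4$ are $O(\ell^4\eps^{3/4})=o(\kappa^{4/3})$, uniformly as $\kappa\to0$.

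Let $X=\theta'(0)\cdot(S-\theta(0))\sim\N(h,1)$. A change of measure gives
\[
E_0e^{s(U-X)}=e^{s^2/2}\sum_{j\ge0}\frac{s^j}{j!}E_{-s}U^j.
\]
Through order four, the Taylor coefficients of this function are therefore within $o(\kappa^{4/3})$ of those of
\[
e^{s^2/2+sm(-s)+s^2v(-s)/2}=\exp\big\{\eta s^2/2-(1+2\eta)\kappa s^3+O(\kappa^2s^4)\big\}.
\]
Since $\eta\le\kappa^{2/3}$, we obtain
\begin{align*}
E_0(U-X)^2&\le(1+o(1))\kappa^{2/3},\\
E_0(U-X)^3&=-(6+o(1))\kappa,\\
E_0(U-X)^4&\le(3+o(1))\kappa^{4/3}.
\end{align*}
The Cauchy--Schwarz inequality gives $36\kappa^2\le(3+o(1))\kappa^2$, a contradiction.
\end{proof}

\section{Making an estimator normal}\label{sec-build}

We now prove a counterpart to Lemma \ref{lem-slow}. A mean and variance that vary holomorphically on the scale $\sqrt\ell$, and satisfy the Cram\'er--Rao inequality with some slack, belong to a nearly normal estimator. We begin with an exact sequential construction.

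For a real power series $F(u)=\sum_\alpha F_\alpha u^\alpha$ in $d$ variables, put $\|F\|=\sum_\alpha|F_\alpha|8^{|\alpha|}$. This norm is submultiplicative.

\begin{lemma}[An exact normal draw]\label{lem-factory}
Let $W$ be a $d$-dimensional Brownian motion with unknown drift $u\in[-1,1]^d$. Suppose $\|F\|\le2/3$ and $\|G\|\le1/3$. There is a randomized procedure that observes $W$ up to a stopping time $\tau$ and returns a draw from $\N(F(u),1+G(u))$. It satisfies $Ee^{c\tau}\le2$ for an absolute $c>0$.
\end{lemma}

\begin{proof}
Every call below uses fresh increments of $W$, as the strong Markov property permits.

\emph{Step 1: a bounded unbiased estimate of $u_j$.} If $|W_j(1)|\le2$, return $W_j(1)$. Otherwise, wait for the first $t>0$ with $|W_j(1+t)|=2(1+t)$, and return $\operatorname{sign}(W_j(1))(2+g(t))$. Here $g(t)\le\sqrt2$ is the mean of the density proportional to $ye^{-y^2(1+1/t)/2}$ on $y>0$. The output lies in $[-4,4]$.

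To check unbiasedness, suppose $W_j(1)=2+y$ with $y>0$, and put $\nu=2-u_j\ge1$. By the first-passage formula for Brownian motion, the joint density of $(y,t)$ is proportional to
\[
e^{-(y+\nu)^2/2}\,yt^{-3/2}e^{-(y-\nu t)^2/(2t)}
= ye^{-y^2(1+1/t)/2}\cdot t^{-3/2}e^{-\nu^2(1+t)/2}.
\]
Thus $E[y\mid t]=g(t)$. The negative case is symmetric, so the output has mean $EW_j(1)=u_j$. The step runs past time $t\ge1$ only if $|W_j(t)|>2t$, which has probability at most $2e^{-t/2}$.

\emph{Step 2: a bounded unbiased estimate of $H(u)$ when $\|H\|\le1$.} Select $\alpha$ with probability $|H_\alpha|4^{|\alpha|}$, and return zero with the remaining probability. Given $\alpha$, run Step 1 independently $\alpha_j$ times for each $j$. Return $\operatorname{sign}(H_\alpha)4^{-|\alpha|}$ times the product of the outputs. The result lies in $[-1,1]$ and has mean $H(u)$. The probability of making at least $i$ calls is at most $2^{-i}$.

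\emph{Step 3: rejection.} Put $a=F/(1+G)$ and $b=2G/(1+G)$, so that $\|a\|,\|b\|\le1$. The target density is proportional to $\exp(-t^2/2+a(u)t+b(u)t^2/4)$. For $a,b\in[-1,1]$,
\[
\Lambda(t,a,b)=2+3t^2/8-at-bt^2/4\in[0,3+t^2].
\]
Propose $t\sim\N(0,4)$ and perform a Poisson$(3+t^2)$ number of trials. In each trial, obtain fresh estimates $\hat a,\hat b$ from Step 2, and reject with probability $\Lambda(t,\hat a,\hat b)/(3+t^2)$. Return $t$ if no trial rejects, and otherwise start again.

Since $\Lambda$ is affine in $(a,b)$, a proposal $t$ survives with probability $e^{-\Lambda(t,a(u),b(u))}$. The output therefore has the target density. Each round succeeds with probability at least $Ee^{-3-t^2}=e^{-3}/3$.

\emph{Duration.} The number of calls in Step 2, the number of trials in a round and the number of rounds all have exponential tails with absolute constants. For any random sum,
\[
P\Big(\sum_{i\le J}\tau_i>Cj\Big)\le P(J>j)+P\Big(\sum_{i\le j}\tau_i>Cj\Big).
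\]
With Chernoff's bound, this carries the exponential tail of Step 1 through the three levels. So $\tau$ has an exponential tail with absolute constants, and $Ee^{c\tau}\le2$ for small $c$.
\end{proof}

To use this with a single observation, we split it into three independent parts. The first gives a pilot estimate. The second, which holds most of the information, gives a linear one-step estimator. The third is used to simulate the missing mean and variance.

\begin{theorem}[Prescribing the mean and variance]\label{thm-build}
For each $d$ there is a constant $C_d$ with the following property. Let $0<\eps\le1/e$, $0<\eta\le1$, $A\ge1$ and $\rho\ge C_dA\sqrt{\ell/\eta^3}$. Let $m:\R^d\to\R$ and $v:\R^d\to(0,\infty)$ extend holomorphically to $|\im z|<\rho$. Suppose that for real $x$ and $|z-x|<\rho$,
\[
|m(z)-m(x)|\le A\rho\sqrt{v(x)},\quad|v(z)|\le Av(x),\quad(1+\eta)|\nabla m(x)|^2\le v(x).
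\]
Then there is an estimator $T$ based on $S\sim\N(\theta,I_d)$ that, under every $\theta\in\R^d$, can be coupled with $T^*\sim\N(m(\theta),v(\theta))$ so that
\[
P(T\ne T^*)\le\eps,\qquad E(T-T^*)^2\le\eps^2v(\theta).
\]
\end{theorem}

\begin{proof}
Constants depend only on $d$. Put $N=\lceil C'\ell\rceil$, $L=C''N$, $\delta=\eta/8$ and $\sigma^2=L/\delta$. We choose $C''$, then $C'$, then $C_d$ sufficiently large.

\emph{Splitting.} Add an independent Brownian bridge to $tS$. This gives a Brownian motion $W(t)$ on $[0,1]$ with drift $\theta$. Set
\[
x=\frac{W(\delta)}{\delta},\qquad S'=\frac{W(1-\delta)-W(\delta)}{1-2\delta},\qquad u=\frac{\theta-x}{\sigma}.
\]
Given $x$, the observable process
\[
\widetilde W(t)=\sigma\{W(1-\delta+t/\sigma^2)-W(1-\delta)\}-xt/\sigma,\qquad0\le t\le L,
\]
is a Brownian motion with drift $u$. It is independent of $S'\sim\N(\theta,I_d/(1-2\delta))$. Since $u\sim\N(0,I_d/L)$, we have $u\in[-1,1]^d$ except with probability at most $2de^{-L/2}$.

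\emph{Correction.} The gradient assumption gives
\[
s^2:=v(x)-\frac{|\nabla m(x)|^2}{1-2\delta}\ge\frac{\eta v(x)}3.
\]
Define power series in $y$ by
\[
F(y)=\frac{m(x+\sigma y)-m(x)-\sigma\nabla m(x)\cdot y}{s\sqrt N},\qquad G(y)=\frac{v(x+\sigma y)-v(x)}{s^2}.
\]
They start at degrees two and one, respectively. For large $C_d$ we have $8d^{3/2}\sigma/\rho\le1/2$. Cauchy's estimates on the polydisc of radius $\rho/\sqrt d$ then give
\[
\|F\|\le\frac{CA\sigma^2}{\rho\sqrt{\eta N}},\qquad\|G\|\le\frac{CA\sigma}{\rho\eta}.
\]
Both are at most $CA\sqrt{N/\eta^3}/\rho$, and hence at most $1/3$ for large $C_d$.

Run the procedure of Lemma \ref{lem-factory} on $\widetilde W$ a total of $N$ times, with outputs $X_1,\dots,X_N$. Put
\[
T_0=m(x)+\nabla m(x)\cdot(S'-x)+\frac s{\sqrt N}\sum_{i=1}^NX_i,
\]
or $T_0=0$ if the runs have not finished by time $L$.

When $u\in[-1,1]^d$, define $T^*$ by the same formula, with $\widetilde W$ continued past time $L$. Given $x$, it is a sum of independent normal variables. Its mean and variance are
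\[
m(x)+\sigma\nabla m(x)\cdot u+s\sqrt NF(u)=m(\theta),\qquad v(x)+s^2G(u)=v(\theta).
\]
When $u\notin[-1,1]^d$, let $T^*$ be an independent draw from this same law. In the first case, time runs out with probability at most $2^Ne^{-cL}\le e^{-N}$. Hence $T^*\sim\N(m(\theta),v(\theta))$ and $P(T_0\ne T^*)\le Ce^{-N}$.

\emph{Moments.} Let $T$ be $T_0$ clipped to $m(S)\pm N\sqrt{v(S)}$. Cauchy's estimate gives $|\nabla\log v|\le A/\rho\le1/\sqrt N$. With $\zeta=|S-\theta|$, it follows that
\[
\Big|\log\frac{v(S)}{v(\theta)}\Big|\le\frac\zeta{\sqrt N},\qquad|m(S)-m(\theta)|\le\zeta e^{\zeta/\sqrt N}\sqrt{v(\theta)}.
\]
Except with probability $Ce^{-N}$, we have $\zeta\le2\sqrt N$ and $|T^*-m(\theta)|\le2\sqrt{Nv(\theta)}$. On that event $T^*$ lies in the clipping interval, because $N$ is large. Thus $P(T\ne T^*)\le Ce^{-N}$.

The last display also gives $E(T-T^*)^4\le CN^4v(\theta)^2$. By the Cauchy--Schwarz inequality, $E(T-T^*)^2\le CN^2e^{-N/2}v(\theta)$. Both claims follow for large $C'$.
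\end{proof}

\section{Attaining the bounds}\label{sec-results}

It remains to choose the mean and variance. At the population level, a quadratic GMM penalty $\gamma$ shrinks $\beta$ to $\beta(1-f(\mu/\sqrt\gamma))$, with $f(u)=1/(1+u^2)$. We replace this $f$ by a product of two factors. An oscillating factor makes the bias fall early, matching Theorem \ref{thm-risk}. A doubly exponential factor then removes what is left, matching Theorem \ref{thm-strength}.

\begin{theorem}[One estimator attains the bounds]\label{thm-upper}
Fix $k$. There are constants $C$ and $\eps_0>0$, depending only on $k$, such that for $0<\eps\le\eps_0$ and $\eps\le\eta\le1$, some estimator $T$ has all of the following properties.
\begin{enumerate}
\item[(a)] For every $(\beta,\pi)$, its law is within $\eps$ of a normal law in total variation.
\item[(b)] $R(T)\le C\eta^{-3}\ell/(\log\ell)^2$.
\item[(c)] If $\mu^2\ge C\eta^{-3}\ell(\log\ell)^2$, its law is within $\eps$ of $\N(\beta,(1+\eta)V)$ in total variation, and $E(T-\beta)^2\le(1+\eta+C\eps)V$.
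\end{enumerate}
\end{theorem}

\begin{proof}
Put $a=\log\ell$, $K=\ell^{1/4}$, and
\[
\chi(u)=\frac{\exp\{(1-\cosh u)/K\}}{\cosh u},\qquad f(u)=\frac{\sin(au)}{au}\,\chi(u).
\]
For $x=(p,q)\in\R^k\times\R^k$ and $u=|p|$, define
\begin{align*}
m_0&=\frac{p\cdot q}{p\cdot p},& w&=\frac{1+p\cdot p+q\cdot q}{(1+p\cdot p)^2},\\
m_1&=m_0(1-f(u)),& v_1&=(1+\eta)\{\nabla m_1\cdot\nabla m_1+K^2\chi(u)^2w\}.
\end{align*}
The singularity of $m_1$ at $p=0$ is removable. Direct differentiation gives
\begin{equation}\label{grad}
|\nabla m_0|^2=\frac{u^2+|q|^2}{u^4}\ge w.
\end{equation}

\emph{Complex estimates.} Let $z=(p',q')$ satisfy $|z-x|\le1/4$, and let $u'=\sqrt{p'\cdot p'}$ with $\re u'\ge0$. We have
\[
(\re u')^2-(\im u')^2=|\re p'|^2-|\im p'|^2,\qquad|u'|\le|p'|.
\]
These imply $|\im u'|\le1/4$ and $|\re u'-u|\le1/2$. Hence $\re\cosh u'\ge c\cosh u$. Also $|p'\cdot p'-u^2|\le u/2+1/16\le(1+u^2)/3$.

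Since $f$ and $\chi$ are even and $f(0)=1$, both $m_1$ and $v_1$ are holomorphic in $z$. Using $e^{a/4}=K$, we obtain
\[
|\chi(u')|\le\frac C{\cosh u},\qquad|f(u')|\le\frac{CK}{(1+u)\cosh u},\qquad|w(z)|\le Cw(x).
\]

Write $b=1+K/\cosh u$ and $w=w(x)$. If $u\le2$, the Schwarz lemma gives $|1-f(u')|\le CK|u'|^2$. Then $|m_1(z)|\le CK(1+|q|)\le Cb\sqrt w$. If $u>2$, then $|p'\cdot p'|\ge u^2/2$, and so
\begin{equation}\label{far}
|\nabla m_0(z)|\le C\sqrt w,\qquad|m_0(z)f(u')|\le\frac{CK\sqrt w}{\cosh u}.
\end{equation}
In both cases $|m_1(z)-m_1(x)|\le Cb\sqrt w$. By Cauchy's estimates, $|v_1(z)|\le Cb^2w$ for $|z-x|\le1/8$.

We also have $v_1(x)\ge cb^2w$. To see this, let $C_*$ be a large constant. If $\cosh u\ge C_*K$, then $u>2$ and $b\le2$. In that case \eqref{far} and Cauchy's estimate give $|\nabla(m_0f)|\le\sqrt w/2$, so $|\nabla m_1|\ge\sqrt w/2$ by \eqref{grad}. If instead $\cosh u<C_*K$, then $K\chi(u)\ge e^{-C_*}K/\cosh u\ge cb$.

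\emph{The estimator.} These estimates show that
\[
m(\theta)=m_1(\theta/\sqrt\gamma),\qquad v(\theta)=v_1(\theta/\sqrt\gamma)/\gamma
\]
satisfy the three inequalities of Theorem \ref{thm-build}, with $\rho=\sqrt\gamma/8$ and with $A$ depending only on $k$. Take $\gamma=C\eta^{-3}\ell$ with $C$ large, and apply that theorem with tolerance $\eps/2$. This proves (a).

\emph{Risk.} At $\theta=(\pi,\beta\pi)$ with $\pi\ne0$, we have $u=\mu/\sqrt\gamma$ and $m_0=\beta$. By \eqref{grad}, $w/\gamma\le|\nabla m_0|^2/\gamma=V$. Hence
\begin{equation}\label{bias}
v(\theta)\le CK^2V=C\sqrt\ell\,V,\qquad(m(\theta)-\beta)^2=\beta^2f(u)^2\le\frac\gamma{a^2}\chi(u)^2V.
\end{equation}
Since $\chi\le1$ and $E(T-T^*)^2\le\eps^2v(\theta)$, this proves (b).

\emph{Calibration.} Suppose $\mu^2\ge9a^2\gamma$. Then $\cosh u\ge\ell^3/2$, so $\chi(u)$, $|f(u)|$ and $u|f'(u)|$ are all at most $Ce^{-\ell^2}$. Because $|m_0|\le u|\nabla m_0|$, it follows that $|\nabla(m_0f)|\le Ce^{-\ell^2}|\nabla m_0|$. With \eqref{bias}, this gives
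\[
\left|\frac{v(\theta)}{(1+\eta)V}-1\right|+\frac{|m(\theta)-\beta|}{\sqrt V}\le C(K^2+\sqrt\gamma)e^{-\ell^2}.
\]
The right side is $o(\eps)$, since $\eta\ge\eps$. For small $\eps$, the law of $T^*$ is therefore within $\eps/2$ of $\N(\beta,(1+\eta)V)$ in total variation. The two coupling bounds now give (c).
\end{proof}

Theorems \ref{thm-risk} and \ref{thm-upper}, with $\eta=1$, prove \eqref{main}. For fixed $\eta\in(0,1]$, Theorems \ref{thm-strength} and \ref{thm-upper} show that the smallest $\mu_0^2$ for an $\eps$-normal estimator has order $\ell(\log\ell)^2$. The lower bounds use Kolmogorov distance and the upper bounds use total variation, so both orders hold for either distance. With $\eps=\eta^3$ and $\eta\to0$, Theorems \ref{thm-excess} and \ref{thm-upper} show that the smallest $\mu_0^2$ is $\eta^{-3}$ up to logarithmic factors.

We can also merge the two regimes of ridge IV. Given any sequence $\mu_n\to\infty$, let $\eps_n=\eta_n\to0$ slowly enough that the threshold in (c) is eventually below $\mu_n^2$. The resulting estimators are asymptotically normal uniformly over all $(\beta,\pi)$. They are also efficient, in distribution and in mean squared error, uniformly over $\mu\ge\mu_n$.

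\section{Conclusion}\label{sec-disc}

In the Gaussian model with known covariance, one IV estimator can be nearly normal at every instrument strength. The necessary increase in worst-case mean squared error is unbounded as the tolerance shrinks, but it grows more slowly than $\log(1/\eps)$. We found its exact order, and the exact order of the instrument strength needed to center the normal law correctly.

The estimator is a benchmark. It is randomized, and we have not tried to make its constants small. It does not justify Wald intervals: $V$ is unknown, and with very weak instruments the normal law is generally not centered at $\beta$.

Three questions remain. The lower bounds hold in any model that contains ours, but the construction would need extending to handle unknown covariance or nonnormal errors. Theorems \ref{thm-risk} and \ref{thm-strength} assume approximate normality for both signs of the first stage, so a known sign might change the $\log\ell$ factors. Finally, the sharp joint dependence on $\eps$, $\eta$ and $k$ is open.

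\end{document}
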